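\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\pqcr}{\texttt{PQCR}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{Bounding 0-1 least squares through quadratic convex reformulation,
and the limits of fixed semidefinite relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bounding 0-1 least squares}
\institute{}

\begin{document}
\maketitle

\paragraph{Abstract}
We study the problem $(P)$ of minimizing $\|Wx-t\|^2$ over $x\in\{0,1\}^n$, and
we ask how good a lower bound can be when it comes from a relaxation that is
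exponentially smaller than complete enumeration. We first give a quadratization
with $O(n2^{n/2})$ variables for which the root bound of the method \pqcr{} of
Elloumi, Lambert and Lazare is always within a factor $O(n)$ of the optimal
value. We then prove that this factor is nearly the best possible. For all fixed
$\varepsilon,\delta>0$ and large $n$, no semidefinite relaxation of size
$2^{(1-\varepsilon)n}$ whose feasible set is independent of $W$ and $t$
guarantees a factor $n^{1-\delta}$. Hence, for every fixed $c\in(1/2,1)$, the
best factor of such relaxations of size $2^{cn}$ is $n^{1-o(1)}$. The lower bound
holds for polynomially bounded integer data. It also holds for the total size of
a branch-and-bound tree that branches on the initial variables and selects its
node relaxations from a list of $2^{O(n)}$ relaxations fixed in advance.

\section{Introduction}

This paper is about the lower bounds that can be computed for the 0-1 least
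squares problem:
\[
(P)\quad\begin{cases}
\min\ f(x)=\|Wx-t\|^2\\
\mbox{s.t.}\quad x_i\in\{0,1\},\quad i\in I
\end{cases}
\]
where $I=\{1,\dots,n\}$, $W$ is a real matrix and $t$ is a real vector. We write
$v(\cdot)$ for the optimal value of a problem. Problem $(P)$ contains subset sum,
maximum likelihood detection of binary signals, and the 0-1 version of the
closest vector problem. Its objective function is already convex, but its
continuous relaxation often has value $0$.

Quadratic convex reformulation~\cite{BE} improves such a bound by adding to $f$
quadratic functions that vanish at the feasible points. The method \pqcr{} of
Elloumi, Lambert and Lazare~\cite{ELL} first chooses a \emph{quadratization},
that is, a set of additional variables standing for products of initial ones. It
then computes the best convex reformulation by semidefinite programming. Its
bound depends on the quadratization, and \cite{ELL} ends by asking which
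quadratization gives the best bound. With all $2^n-1$ products the bound is
exact. We want to know what can be guaranteed with exponentially fewer variables,
and whether another semidefinite relaxation would do better.

The known limits come from the theory of extended formulations. Exact linear
formulations of 0-1 quadratic programming have exponential size~\cite{FMPTW}, at
least $1.5^n$~\cite{KW}. Linear formulations that approximate the maximum clique
within $n^{1-\delta}$ have size $2^{\Omega(n^\delta)}$~\cite{BM}; see
also~\cite{BFPS}. For exact semidefinite formulations, Lee, Raghavendra and
Steurer~\cite{LRS} proved the bound $2^{\Omega(n^{2/13})}$, while level
$\lceil n/2\rceil$ of the Lasserre hierarchy is exact~\cite{FSP}. Recently,
Kothari and Lin~\cite{KL} obtained $\exp(\Omega(n/\log^2n))$ for semidefinite
approximations of constraint satisfaction problems within constant factors.
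Exponential semidefinite bounds for perfect matching and for further exact and
approximate formulations appear in~\cite{OAI,BI}. To our knowledge, no earlier
lower bound reaches the size $2^{(1-\varepsilon)n}$ for a factor that grows
polynomially with $n$.

We determine the best factor for $(P)$, up to $n^{o(1)}$, at every size $2^{cn}$
with $1/2<c<1$, among relaxations whose feasible set does not depend on the data.
An explicit quadratization with $O(n2^{n/2})$ variables gives a factor $O(n)$
(Theorem~\ref{upper}). Our main result (Theorem~\ref{lower}) is that nearly
squaring this size, and allowing arbitrary semidefinite constraints and branching
on the initial variables, does not give a factor $n^{1-\delta}$. Thus \pqcr{}
with this quadratization is nearly optimal in the whole range. Quadratizations
chosen without restriction after reading $W$ and $t$ are not covered.

We use several known ideas. Theorem~\ref{upper} combines the splitting of the
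variables of Horowitz and Sahni~\cite{HS} with the Gaussian Fourier argument of
Banaszczyk~\cite{Ban} and of Aharonov and Regev~\cite{AR}. As in~\cite{LRS}, the
lower bound separates the hard instances from all small certificates by a signed
density. Our lattice comes from a standard averaging argument~\cite{Loe}.
Section~\ref{phase2} is related to hashing with quantum side
information~\cite{RK} and to the entropy splitting of K\"onig and
Renner~\cite{KR}. Its outcome, Proposition~\ref{lists}, is our main new tool.

Section~\ref{results} defines the relaxations and states the results.
Section~\ref{quad} presents the quadratization. The lower bound is then proved in
three phases. We build a lattice instance that is hard for functions with few
frequencies (Section~\ref{phase1}), we show that every small certificate splits
into such functions (Section~\ref{phase2}), and we combine the two facts
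(Section~\ref{phase3}). Section~\ref{concl} concludes.

\section{Relaxations, certificates and main results}\label{results}

Following~\cite{ELL}, a quadratization with $N$ variables is a family
$\cE_1,\dots,\cE_N$ of subsets of $I$. We have $\cE_i=\{i\}$ for $i\le n$, and
each later set is the union of two earlier ones. Variable $x_i$ stands for
$\prod_{l\in\cE_i}x_l$. With $\cE_0=\emptyset$, the semidefinite program
of~\cite{ELL} can be written as
\[
(SDP)\quad\begin{cases}
\min\ \sum_{i,j\in I}(W^TW)_{ij}Y_{ij}-2\sum_{i\in I}(W^Tt)_iY_{0i}+\|t\|^2\\
\mbox{s.t.}\quad Y_{ij}=Y_{kl}\quad\mbox{if }\cE_i\cup\cE_j=\cE_k\cup\cE_l\\
\phantom{\mbox{s.t.}}\quad Y_{00}=1,\quad Y=(Y_{ij})_{0\le i,j\le N}\succeq0.
\end{cases}
\]
By \cite[Theorem~1]{ELL}, the root bound of \pqcr{} equals $v(SDP)$.

\begin{theorem}\label{upper}
For every integer $1\le s\le n/2$ there is a quadratization, depending only on
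$n$ and $s$, with $N\le(n+1)2^{n-s+1}$ variables, such that every instance of
$(P)$ satisfies
\[
v(SDP)\ \ge\ \frac{v(P)}{2(s+1)\ln2}.
\]
For $s=\lfloor n/2\rfloor$ and $n\ge5$, we get $N=O(n2^{n/2})$ and
$v(SDP)\ge v(P)/n$.
\end{theorem}

\begin{definition}
A \emph{fixed relaxation} of size $k$ consists of an affine section of the cone
of $k\times k$ positive semidefinite matrices, together with a point $\rho(x)$ of
this section for each $x\in\{0,1\}^n$. These do not depend on the instance. Given
an instance, one minimizes over the section an affine function that takes the
value $f(x)$ at each $\rho(x)$.
\end{definition}

\begin{example}
Program $(SDP)$ is a fixed relaxation of size $N+1$, with $\rho(x)=zz^T$ and
$z=(1,x_1,\dots,x_N)$. Each additional valid linear inequality can be stored as
one more diagonal entry.
\end{example}

\begin{definition}
A \emph{block} of size $k$ is a map $\rho$ from $\{0,1\}^n$ to the $k\times k$
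positive semidefinite matrices. A \emph{dictionary} is a set of blocks. A
\emph{certificate} of the bound $\lambda$ is an identity
\[
f(x)-\lambda=\sum_{\rho}\Tr(\rho(x)Q_\rho)\qquad\forall x\in\{0,1\}^n,
\]
where $\rho$ ranges over a subset of the dictionary and $Q_\rho\succeq0$. Its
\emph{size} is the sum of the sizes of the blocks in this subset.
\end{definition}

\begin{theorem}\label{lower}
Fix $\varepsilon,\delta\in(0,1)$ and $C\ge1$. For every large enough $n$ and
every dictionary of at most $2^{Cn}$ blocks, there is an instance of $(P)$ with
$v(P)>0$ for which every certificate of a bound $\lambda\ge v(P)/n^{1-\delta}$
has size greater than $2^{(1-\varepsilon)n}$. In this instance $W$ has at most
$n$ rows, and the entries of $W$ and $t$ are integers of absolute value
$n^{O(1)}$, the exponent depending only on $\varepsilon$, $\delta$ and $C$.
\end{theorem}

\begin{corollary}
\begin{enumerate}[(i)]
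\item Fix $c\in(1/2,1)$. Let $\varrho(n)$ be the infimum of the numbers
$\varrho\ge1$ such that some fixed relaxation of size at most $2^{cn}$ has value
at least $v(P)/\varrho$ on all instances. Then $n^{1-o(1)}\le\varrho(n)\le n$ for
large $n$.
\item Fix $\varepsilon,\delta,C$ as above, a large $n$, and a list of at most
$2^{Cn}$ fixed relaxations. Consider branch-and-bound trees that branch on the
initial variables and use at each node a relaxation from the list, with linear
equations for the fixed variables. There is an instance for which every such tree
proving the bound $v(P)/n^{1-\delta}$ satisfies
$\sum_{\rm leaves}(k_{\rm leaf}+1)>2^{(1-\varepsilon)n}$, where $k_{\rm leaf}$ is
the size of the relaxation at the leaf.
\item Statement (ii) applies to \pqcr{}, with $k_{\rm leaf}=N+1$, when its
quadratization comes from such a list and it branches on the initial variables.
\end{enumerate}
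\end{corollary}

\begin{proof}
We use the usual factorization argument~\cite{GPT}. Let a node have bound at
least $\lambda$, and let $X$ be its subcube. Restrict its relaxation to the range
of $\sum_{x\in X}\rho(x)$. The value does not decrease, and the average of the
$\rho(x)$, $x\in X$, becomes strictly feasible. By strong duality,
$f(x)-\lambda=\Tr(\rho(x)Q)+a$ on $X$, with $Q\succeq0$ and $a\ge0$. This uses
the block equal to ${\rm diag}(\rho(x),1)$ on $X$ and to $0$ elsewhere. Summing
over the leaves gives a certificate from a dictionary of at most $3^n2^{Cn}$
blocks, so (ii) follows from Theorem~\ref{lower}. The case of a single node and
Theorem~\ref{upper} give (i).

For (iii), let $Y$ be feasible for $(SDP)$ at a node. Its first row satisfies the
linearization inequalities \cite[Lemma~2]{ELL}. By convexity, the reformulated
objective at this row is at most the objective of $(SDP)$ at $Y$. Hence the node
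bound of \pqcr{} is at most that of $(SDP)$.\qed
\end{proof}

\section{A quadratization with a linear factor}\label{quad}

\begin{proof}[of Theorem~\ref{upper}]
Split $I$ into $I_0,I_1,I_2$ with $|I_1|=|I_2|=s$. We take all the nonempty sets
$S$ and $S\cup\{l\}$ with $S\subseteq I_0\cup I_a$, $a\in\{1,2\}$ and $l\in I$.
This family is closed under taking nonempty subsets, so it is a quadratization,
and it has the announced size.

Let $Y$ be feasible for $(SDP)$. Every subset of $I$ has the form
$\cE_i\cup\cE_j$. Thus $\pE[\prod_{l\in\cE_i\cup\cE_j}x_l]=Y_{ij}$ defines a
linear form on all complex functions on $\{0,1\}^n$. We have $\pE[1]=1$, and the
objective value is $\pE[f]$. The form $\pE[v\overline{v'}]$ is positive
semidefinite on the span $V$ of $1,x_1,\dots,x_N$. This span contains the product
of any affine function with any function of the variables in $I_0\cup I_a$.

\smallskip\noindent\emph{A norm bound.}
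Write a point as $(z_0,z_1,z_2)$. Its indicator is the product of the indicators
of $(z_0,z_1)$ and $(z_0,z_2)$. These lie in $V$, and their images
$p_1(z_0,z_1)$ and $p_2(z_0,z_2)$ under $\pE$ are nonnegative. Moreover,
$\sum_{z_1}p_1=\sum_{z_2}p_2$ for each $z_0$, and these common values add up to
$1$. By the Cauchy--Schwarz inequality, every function $F$ satisfies
\begin{equation}\label{norm}
|\pE[F]|\le\max|F|\sum_{z_0,z_1,z_2}\sqrt{p_1(z_0,z_1)p_2(z_0,z_2)}
\le2^s\max|F|.
\end{equation}

\noindent\emph{A cosine inequality.}
Let $\ell=\ell_1+\ell_2$ be real and affine, where $\ell_a$ depends on
$I_0\cup I_a$. Put $\psi(u)=\pE[e^{{\rm i}u\ell}]$ for real $u$. Then
$\psi''(u)=-\pE[v_1\overline{v_2}]$, where $v_1=\ell e^{{\rm i}u\ell_1}$ and
$v_2=\ell e^{-{\rm i}u\ell_2}$ lie in $V$. Hence $|\psi''(u)|\le\pE[\ell^2]$.
Since $\psi(0)=1$ and $\psi'(0)$ is imaginary, we get
$1-\pE[\cos\ell]\le\pE[\ell^2]/2$.

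We average this inequality over $\ell=g^T(Wx-t)$, where $g$ has independent
centered Gaussian entries of variance $2\beta$. We obtain
$1-\pE[e^{-\beta f}]\le\beta\,\pE[f]$. If $v(P)>0$, choose
$\beta=(s+1)\ln2/v(P)$. By (\ref{norm}), $\pE[e^{-\beta f}]\le1/2$, and so
$\pE[f]\ge1/(2\beta)$. If $v(P)=0$, we only need $\pE[f]\ge0$, which holds
because $f$ is a sum of squares of affine functions.\qed
\end{proof}

\section{Phase 1: A lattice instance and a signed density}\label{phase1}

We write $\ee(s)=e^{2\pi{\rm i}s}$ and $\T=\R/\Z$. Distances in $\T^m$ are
maximum-norm distances, and a closed ball is called a \emph{cube}. In this
section $m$ is a large even integer and $\ell=\lceil\ln^2m\rceil$.

\begin{lemma}\label{lattice}
There are an invertible $L\in\Z^{m\times m}$ and $t_0\in\Z^m$, with entries in
$[0,2m]$, such that $L^{-1}$ has entries in $[-1,1]$ and
\begin{align*}
q(y)&:=\|Ly-t_0\|^2\ge m^2/100&&\forall y\in\Z^m,\\
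\tau(\theta)&:=400\,\theta^TL^{-1}L^{-T}\theta\ge1&&\forall\theta\in\Z^m\setminus\{0\}.
\end{align*}
\end{lemma}

\begin{proof}
Take a prime $p\in[m,2m]$ and a uniformly random $\frac m2\times\frac m2$ matrix
$H$ with entries in $\{0,\dots,p-1\}$. Put
$L=\left(\begin{smallmatrix}{\rm Id}&0\\H&p\,{\rm Id}\end{smallmatrix}\right)$.
Then $pL^{-T}\Z^m$ consists of the integer pairs $(z,z')$ with
$z+H^Tz'\equiv0\pmod p$.

By comparing volumes, the Euclidean ball of radius $m/10$ contains at most
$(2\pi e/m)^{m/2}(3m/20)^m<p^{m/2}$ integer points. Each nonzero one lies in
$pL^{-T}\Z^m$ with probability at most $p^{-m/2}$. So for some $H$ none of them
does, which gives the second inequality. The lattice $L\Z^m$ has $p^{m/2}$ cosets
in $\Z^m$. One of them misses the ball, and we take for $t_0$ a representative of
it in $\{0,\dots,p-1\}^m$.\qed
\end{proof}

The next lemma gives a signed density on $\Z^m$ under which $q$ has mean only
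$O(\ell m)$, and which is almost nonnegative on squares of functions with few
clusters of frequencies. It imitates a narrow Gaussian centered at the real
minimizer of $q$.

\begin{lemma}\label{density}
Fix an integer $K$, and put $\lambda_0=22\ell m$ and $r_0=m^{-2K-4}/8$. For large
even $m$ there are $D:\Z^m\to\R$ and $\mu:\Z^m\to\R_+$, with
$\sum_y\mu(y)=m^{-\omega(1)}$, such that:
\begin{enumerate}[(i)]
\item $|D(y)|\le5\exp(-2\pi\|y\|_1/m^4)$;
\item $\sum_yD(y)(q(y)-\lambda_0)\le-1$;
\item if $\varphi(y)=\sum_{\theta\in\Gamma}\ee(\theta\cdot y)\varphi_\theta$,
where the $\varphi_\theta$ lie in a Hilbert space and the finite set
$\Gamma\subset\T^m$ is covered by $K$ cubes of radius $r_0$, then
\[
\sum_yD(y)\|\varphi(y)\|^2\ge-\sum_y\mu(y)\|\varphi(y)\|^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c=L^{-1}t_0$, so that $\|c\|_1\le2m^3$, and define
\[
\Psi(\theta)=\exp\big(-\ell\tau(\theta)-(16\tau(\theta))^\ell\big),\qquad
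\widehat D(\theta)=\sum_{z\in\Z^m}\ee((\theta+z)\cdot c)\,\Psi(\theta+z).
\]
We define $D$ by $\widehat D(\theta)=\sum_yD(y)\ee(\theta\cdot y)$. It is real,
since $\widehat D(-\theta)=\overline{\widehat D(\theta)}$ for real $\theta$.

\smallskip\noindent\emph{Estimates.}
For real $\theta$ write $s=|\theta|_*=\sqrt{\tau(\theta)}$. Let $v\in\C^m$ with
$\|v\|_\infty\le m^{-4}$. Then $|\ee(v\cdot c)|\le2$ and
$\tau(\theta+v)=s^2+O((s+1)/m^2)$. If $s\le1/8$, then
$|16\tau(\theta+v)|\le1/3$. If $s\ge1/8$, then
$(16\tau(\theta+v))^\ell=(1+o(1))(4s)^{2\ell}$. In both cases,
\begin{equation}\label{term}
|\ee((\theta+v)\cdot c)\Psi(\theta+v)|\le4\exp\big(-\ell s^2/2-(4s)^{2\ell}/2\big).
\end{equation}
The points of $\theta+\Z^m$ are at mutual $*$-distance at least $1$. So at most
$(2a+1)^m$ of them have $*$-norm at most $a$, and at most one has $*$-norm below
$1/2$. We call the term of this point, if it exists, the \emph{main term} of
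$\widehat D(\theta+v)$. All other terms have total absolute value at most
\begin{equation}\label{rest}
\sum_{j\ge1}4(j+2)^m\exp(-(2j)^{2\ell}/2)\le e^{-m}.
\end{equation}
Hence $\widehat D$ is holomorphic and bounded by $5$ for
$\|{\rm Im}\,\theta\|_\infty\le m^{-4}$. Shifting the contour in the formula for
$D(y)$ gives (i).

Near $0$, the function $\sum_yD(y)\ee(\theta\cdot(y-c))$ equals
$\Psi(\theta)+O(e^{-m})$ on the same complex polydisc. Apply
$-(4\pi^2)^{-1}\sum_{i,j}(L^TL)_{ij}\partial_i\partial_j$ at $0$ and use Cauchy's
estimates. We get $\sum_yD(y)q(y)=200\ell m/\pi^2+o(1)$. Also
$\sum_yD(y)=1+O(e^{-m})$. Since $200/\pi^2<21$, this gives (ii).

\smallskip\noindent\emph{Splitting $\varphi$.}
Put $r_i=m^{2i}r_0$ for $0\le i<K$, so that $r_i\le m^{-6}/8$. Start from the
given cubes. If the radius is $r_i$ and two centers are within $(2m+2)r_i$,
delete one of them and pass to the radius $r_{i+1}$. We end with a cover of
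$\Gamma$ by at most $K$ cubes of some radius $r_i$, whose centers $\theta_j$ are
more than $(2m+2)r_i$ apart. Let $\varphi_j$ be the part of $\varphi$ with
frequencies in the $j$th cube.

Consider the trapezoid function on $\T$ that equals $1$ on $[-r_i,r_i]$ and
vanishes outside $[-(2m+1)r_i,(2m+1)r_i]$. It is the difference of two triangle
functions with nonnegative Fourier coefficients, so its coefficients have
absolute sum at most $1+1/m$. Let $a_i(y)$ be the absolute values of the
coefficients of its $m$-fold product. Then $\sum_ya_i(y)\le e$. Using this
product, translated to $\theta_j$, as a Fourier multiplier, we get
\begin{equation}\label{piece}
\|\varphi_j(y)\|^2\le e\sum_za_i(z)\|\varphi(y+z)\|^2.
\end{equation}

\noindent\emph{The positive part.}
We have
$\sum_yD(y)\|\varphi(y)\|^2=\sum_{\theta,\theta'}\widehat D(\theta-\theta')\,
\varphi_{\theta'}^*\varphi_\theta$. Join two centers if they have representatives
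in $\R^m$ at $*$-distance at most $1/(10K)$. Lift each connected component, with
its cubes, to $\R^m$ along a spanning tree. Two centers of one component are then
at $*$-distance at most $1/10$. Consider the kernel that equals
$\ee((\theta-\theta')\cdot c)\,e^{-\ell\tau(\theta-\theta')}$ within each
component and $0$ between components. It is positive semidefinite, so its
contribution is nonnegative.

For $\theta=\theta_j+v$ and $\theta'=\theta_{j'}+v'$, let $\Xi_{jj'}(v-v')$ be
the difference between $\widehat D(\theta-\theta')$ and this kernel. The function
$\Xi_{jj'}$ is holomorphic on the polydisc of radius $m^{-4}$. By (\ref{term})
and (\ref{rest}), it is bounded there by
\[
\eta=8\cdot3^{-\ell}+4e^{-\ell/(200K^2)}+e^{-m}=m^{-\omega(1)}.
\]
Indeed, within a component the main term is the kernel multiplied by
$\exp(-(16\tau)^\ell)$, with $|16\tau|\le1/3$. Between components it has
$s\ge1/(10K)$.

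\smallskip\noindent\emph{The error.}
The Taylor coefficient of $v^\alpha$ in $\Xi_{jj'}$ has absolute value at most
$\eta m^{4|\alpha|}$. On $[-2r_i,2r_i]$, the identity function agrees with a
triangle wave of period $8r_i$. This wave is a function on $\T$, since $1/(8r_i)$
is an integer, and its Fourier coefficients have absolute sum $2r_i$. Substitute
it for each variable in the Taylor series. For real $\|v\|_\infty\le2r_i$ we
obtain
\[
\Xi_{jj'}(v)=\sum_yd_{jj'}(y)\ee(v\cdot y),\qquad|d_{jj'}(y)|\le\eta\,b_i(y).
\]
Here $b_i$ depends only on $m$ and $r_i$, and
$\sum_yb_i(y)=(1-2r_im^4)^{-m}\le2$. The contribution of $\Xi_{jj'}$ therefore
has absolute value at most
$\eta\sum_yb_i(y)\|\varphi_j(y)\|\|\varphi_{j'}(y)\|$. By (\ref{piece}),
statement (iii) holds with $\mu=eK^2\eta\sum_{i<K}a_i*b_i$.\qed
\end{proof}

\section{Phase 2: Localizing the frequencies of a small block}\label{phase2}

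All Hilbert spaces in this section are complex and of finite dimension. We
identify a scalar with the corresponding multiple of the identity. The spectral
projector of $X$ for the eigenvalues greater than $a$ is denoted by $\one[X>a]$.
A \emph{measurement} is a finite family of positive semidefinite operators with
sum $1$. An operator on $\cH=\bigoplus_{x\in\{0,1\}^n}H$ is \emph{$a$-flat} if it
is positive semidefinite and each of its $2^n$ diagonal blocks has norm at most
$a$. Given $A\in\Z^{m\times n}$ and $\theta\in\T^m$, we denote by $U_\theta$ the
operator that multiplies the component $x$ of $\cH$ by $\ee(\theta\cdot Ax)$.

Our aim is a measurement that, for all vectors $U_\theta\psi$ with $\psi$ in a
given flat subspace, outputs a bounded number of small cubes that almost surely
contain $\theta$. We first obtain a small bias, and then amplify it.

We use the following standard facts, where $X\succeq0$.
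\begin{enumerate}[(F1)]
\item $(\sum c_iN_i)X(\sum c_iN_i)^*\preceq(\sum|c_i|)\sum|c_i|N_iXN_i^*$.
\item If $X$ acts on $\C^u\otimes H$, then $X\preceq u\,(1\otimes\Tr_{\C^u}X)$.
\item If $R^*R\preceq V^*V$, then $R=ZV$ for some $Z$ with $\|Z\|\le1$.
\item Inversion reverses the order of positive definite operators. In particular,
$X\mapsto X(1+X)^{-1}$ is monotone.
\item $\|X\|\le\|\Pi X\Pi\|+\|(1-\Pi)X(1-\Pi)\|$ for every orthogonal projector
$\Pi$.
\end{enumerate}

\subsection{Detectors}

Fix positive integers $K$ and $M$, and put $\Theta_m=(M^{-1}\Z/\Z)^m$. A tuple
$F=(\theta^1,\dots,\theta^K)$ of points of $\T^m$ is \emph{$r$-separated} if its
points are at mutual distance at least $r$.

\begin{definition}
An \emph{$(n,m)$-detector} consists of a random matrix $A\in\Z^{m\times n}$, a
finite set $G$ of outcomes, and weights $w_{F,i}(g)>0$ for $F\in\Theta_m^K$,
$1\le i\le K$ and $g\in G$, such that
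\begin{equation}\label{product}
\prod_{i=1}^Kw_{F,i}(g)\ge1.
\end{equation}
It has \emph{quality} $(\varepsilon,C,\alpha)$, \emph{resolution} $r$ and
\emph{gain} $\gamma>0$ if the following holds. For every $H$ and every
$2^{-\varepsilon n}$-flat operator $S$ on $\cH$, there is a measurement
$(E_g)_{g\in G}$, depending on $S$ and $A$, such that the operators
\[
T_{F,i}=\sum_gw_{F,i}(g)\,U_{\theta^i}^*E_gU_{\theta^i}
\]
satisfy:
\begin{enumerate}[(D1)]
\item $T_{F,i}\preceq e^{\alpha\gamma}$ for all $F$ and $i$;
\item if $F$ is $r$-separated, then
\[
T_{F,i}\preceq e^{-\gamma}+(e^{\alpha\gamma}-e^{-\gamma})\big((1+S)^{-1}+Y\big)
\]
for some $Y=Y_{F,i}(A)$ with $0\preceq Y\preceq1$ and $\Ex_AY\preceq2^{-Cn}$.
\end{enumerate}
\end{definition}

Thus, where $S$ is large, the weight of the true frequency is small on average,
apart from the rare failures recorded by $Y$. By (\ref{product}), the $K$ weights
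cannot all be small at the same outcome.

\subsection{A detector with constant gain}

\begin{lemma}\label{base}
For $\varepsilon,\alpha\in(0,1]$ and $C\ge1$ there is $K$ with the following
property. For every $h\ge K$ there are $\gamma>0$ and a finite set $G$ such that,
for all large $n$ and all $M$, there is an $(n,h)$-detector with quality
$(\varepsilon,C,\alpha)$, resolution $1/8$, gain $\gamma$ and outcome set $G$.
Its matrix is uniform in $\{0,\dots,4K-1\}^{h\times n}$.
\end{lemma}

It is important that $K$ does not depend on $h$.

\begin{proof}
Put $\delta=\varepsilon/100$, $\Delta=\lceil2\pi/\delta\rceil$ and
$\beta=2^{-(C+3)/\delta}$, and take an even integer $u\ge4(C+2)/\varepsilon$. Put
\[
K_0=\frac{2\Delta^u}{\delta^2\beta},\qquad
K=\big\lceil\max(16K_0^2,(8/\alpha)^8)\big\rceil,\qquad
\kappa=\frac1{2K^{7/8}}.
\]
Let $a_1,\dots,a_n$ be the columns of $A$, and let $a$ denote a random column.

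For a $1/8$-separated tuple $F$ in $\T^h$, let $\omega_k(a)$ be a $\Delta$th root
of unity nearest to $\ee(\theta^k\cdot a)$, with a fixed rule for ties. The
\emph{type} of $F$ is the tuple of functions $(\omega_1,\dots,\omega_K)$. The
number of types is finite, positive and independent of $n$ and $M$. We denote it
by $1/p$.

\smallskip\noindent\emph{Step 1: absorbing the rounding.}
For $B\subseteq I$, let $N_B$ be multiplication by $\prod_{l\in B}x_l$. For
$X\succeq0$ put
\[
X^+=(1+\delta)^n\sum_B\delta^{|B|}N_BXN_B.
\]
Call $N$ a \emph{small phase} if it is multiplication by $\prod_l\nu_l^{x_l}$,
where $|\nu_l|=1$ and $|\nu_l-1|\le\delta$. Since
$N=\sum_B\prod_{l\in B}(\nu_l-1)N_B$, fact (F1) gives $NXN^*\preceq X^+$. Also
$\|X^+\|\le(1+\delta)^{2n}\|X\|$.

Let $P=S^+(1+S^+)^{-1}$. It is $(1+\delta)^{2n}2^{-\varepsilon n}$-flat, and by
(F4) every small phase satisfies
\begin{equation}\label{robust}
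N^*PN\succeq1-(1+S)^{-1}.
\end{equation}
Fix a type. Let $\Omega_k$ be multiplication by $\prod_l\omega_k(a_l)^{x_l}$, and
put $P_k=\Omega_kP\Omega_k^*$. For every tuple of this type,
$U_{\theta^k}=\Omega_kN$ with a small phase $N$.

\smallskip\noindent\emph{Step 2: most products of the $P_k$ are small.}
Fix one tuple of the type. By summing a geometric series, the functions
$a\mapsto\ee(\theta^k\cdot a)$ have pairwise inner products of absolute value at
most $1/K$. So their Gram matrix has norm at most $2$.

Consider a word $(k_0,k_1,\dots,k_u)$ with letters in $\{1,\dots,K\}$. For
$s\ge1$ put
\[
\mu_s(a)=\Ex\big[\ee(\theta^{k_s}\cdot a)\mid\omega_{k_0}(a),\dots,\omega_{k_{s-1}}(a)\big].
\]
Position $s$ is \emph{new} if $\Ex|\mu_s|^2\le\delta^2\beta$. This conditional
expectation is a projector of rank at most $\Delta^u$. Hence the sum of
$\Ex|\mu_s|^2$ over the $K$ values of $k_s$ is at most $2\Delta^u$, and at most
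$K_0$ of these values fail to be new. Call the word \emph{rich} if it has more
than $u/2$ new positions. For each $k_0$, the number of other words is at most
$2^u(KK_0)^{u/2}\le K^{3u/4}$.

Put $W_s=P_{k_s}\cdots P_{k_1}P_{k_0}^{1/2}\Omega_{k_0}$. We always have
$W_s^*W_s\preceq W_{s-1}^*P_{k_s}W_{s-1}\preceq W_{s-1}^*W_{s-1}$. Let $s$ be
new, and condition on all $\omega_{k_j}(a_l)$ with $j<s$. This determines
$W_{s-1}$, and the columns remain independent. The conditional mean $\nu_l$ of
$\omega_{k_s}(a_l)$ satisfies $|\nu_l|\le\min(1,|\mu_s(a_l)|+\delta)$. The
conditional mean of $P_{k_s}$ is the blockwise Schur product of $P$ with
\[
\bigotimes_l\begin{pmatrix}1&\overline{\nu_l}\\ \nu_l&1\end{pmatrix}
\preceq\prod_l(1+|\nu_l|).
\]
Except with probability $2^n\beta^{\delta n}=2^{-(C+2)n}$, at most $\delta n$
columns have $|\mu_s(a_l)|>\delta$. In that case, by the Schur product theorem,
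the conditional mean of $P_{k_s}$ is at most
$2^{\delta n}(1+2\delta)^n(1+\delta)^{2n}2^{-\varepsilon n}\le2^{-\varepsilon n/2}$.
Therefore
\[
\|\Ex W_s^*W_s\|\le2^{-\varepsilon n/2}\|\Ex W_{s-1}^*W_{s-1}\|+2^{-(C+2)n}.
\]
It follows that every rich word satisfies
\begin{equation}\label{rich}
\Ex W_u^*W_u\preceq(u+1)2^{-(C+2)n}.
\end{equation}

\noindent\emph{Step 3: a measurement for one type.}
Put $\Sigma=\sum_kP_k$ and expand $\Sigma^uP_k^{1/2}$ into words with $k_0=k$.
Let $X_k$ be the sum of the rich ones, and put
\[
Q_k=\one[X_k^*X_k>1],\qquad P_k'=P_k^{1/2}(1-Q_k)P_k^{1/2}.
\]
Then $\|\Sigma^uP_k^{1/2}(1-Q_k)\|\le2K^{3u/4}$. With $\Pi=\one[\Sigma>K^{7/8}]$,
we deduce that $\|\Pi P_k'\Pi\|\le4K^{-u/4}$. Since $\sum_kP_k'\preceq\Sigma$ and
$u\ge4$, fact (F5) gives $\|\sum_kP_k'\|\le K^{7/8}+4\le1/\kappa$. So the
operators $E_k=\kappa P_k'$ and $E_0=1-\sum_{k\ge1}E_k$ form a measurement.

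For any tuple of the type, write $U_{\theta^k}=\Omega_kN$. Put
$Y_0=P^{1/2}\Omega_k^*Q_k\Omega_kP^{1/2}$ and $Y=N^*Y_0N$, so that
$0\preceq Y\preceq1$. By (\ref{robust}),
\begin{equation}\label{guess}
U_{\theta^k}^*E_kU_{\theta^k}\succeq\kappa\big(1-(1+S)^{-1}-Y\big).
\end{equation}
We have $Y\preceq Y_0^+$ and $Q_k\preceq X_k^*X_k$. By (F1) and (\ref{rich}), for
large $n$,
\[
\Ex Y\preceq(1+\delta)^{2n}K^{2u}(u+1)2^{-(C+2)n}\le2^{-Cn}.
\]

\noindent\emph{Step 4: the weights.}
An outcome is a pair made of a type and an index $k\in\{0,\dots,K\}$. Its
operator is $pE_k$, with the $E_k$ of that type. If $F$ is $1/8$-separated and
the outcome $g$ has the type of $F$, we put $w_{F,i}(g)=2^{1/K-1}$ for $k=i$ and
$w_{F,i}(g)=2^{1/K}$ for $k\ne i$. All other weights are $1$. Then
(\ref{product}) holds. If $F$ is not separated, $T_{F,i}=1$. Otherwise,
\[
T_{F,i}\preceq1+\frac pK-\frac p2\,U_{\theta^i}^*E_iU_{\theta^i}.
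\]
Define $\gamma$ by $e^{-\gamma}=1+p/K-p\kappa/2$. By the choice of $K$, we have
$\gamma\ge p\kappa/2-p/K\ge p/(\alpha K)$. Hence $e^{\alpha\gamma}\ge1+p/K$,
which gives (D1). Moreover $e^{\alpha\gamma}-e^{-\gamma}\ge p\kappa/2$, and (D2)
follows from (\ref{guess}).\qed
\end{proof}

\subsection{Composing detectors}

We now split the variables into $J$ groups and run a detector on each group in
turn. We will show that flatness forces a constant fraction of these runs to be
effective, although we cannot say which ones.

\begin{lemma}\label{compose}
Fix $K$, $C\ge1$ and $\varepsilon,\alpha\in(0,1]$. Put $C'=400C/\varepsilon$ and
$\alpha'=\alpha\varepsilon/100$. Let $b,h,m,M$ and $r>0$ depend on
$J\to\infty$. Suppose that there is a $(b,h)$-detector with quality
$(\varepsilon/8,C',\alpha')$, resolution $1/8$, outcome set $G$, and a gain
$\gamma$ bounded away from $0$. Suppose also that
\[
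h\ge400K^2/\varepsilon,\qquad m\ln M=o(hJ),\qquad J(\gamma+\ln|G|)+m\ln M=o(b).
\]
Then, for large $J$, there is a $(Jb,m)$-detector with quality
$(\varepsilon,C,\alpha)$, resolution $r$, outcome set $G^J$ and gain
$\varepsilon\gamma J/4$. The bound on the entries of the matrix is multiplied by
at most $h\lceil8/r\rceil$.
\end{lemma}

\begin{proof}
Put $n=Jb$ and write $x=(z_1,\dots,z_J)$ with $z_j\in\{0,1\}^b$.

\smallskip\noindent\emph{Step 1: the matrix and the weights.}
Put $\epsilon_0=\varepsilon/(100K^2)$. Draw $m\times h$ matrices
$O_1,\dots,O_J$ with independent uniform entries in
$\{0,\dots,\lceil8/r\rceil-1\}$. Let $\theta\in\Theta_m$ be at distance at least
$r$ from $0$. A column $o$ satisfies $|\Ex\,\ee(\theta\cdot o)|\le1/16$, so
$\theta\cdot o$ is within $1/8$ of an integer with probability at most $2/3$.
Since $\epsilon_0h\ge4$, the probability that $O_j^T\theta$ is within $1/8$ of
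$0$ for at least $\epsilon_0J$ indices is at most
$2^J(2/3)^{\epsilon_0hJ}\le(4/5)^{\epsilon_0hJ}$. This is less than $M^{-m}$, so
we can fix the $O_j$ such that it happens for no such $\theta$.

For $F\in\Theta_m^K$ put $F_j=O_j^TF\in\Theta_h^K$. Call $j$ \emph{good} for $F$
if $F_j$ is $1/8$-separated. If $F$ is $r$-separated, at most $\varepsilon J/100$
indices are not good. Let $A_1,\dots,A_J$ be independent copies of the matrix of
the given detector, and put
\[
A=(O_1A_1\ \cdots\ O_JA_J),\qquad
w_{F,i}(g_1,\dots,g_J)=\prod_jw_{F_j,i}(g_j).
\]
These weights satisfy (\ref{product}).

\smallskip\noindent\emph{Step 2: the form of the measurement.}
Let $S$ be $2^{-\varepsilon n}$-flat on $\cH$, and put
$R=(S(1+S)^{-1})^{1/2}$. Its block rows $R_x:\cH\to H$ satisfy
$\|R_x\|^2\le2^{-\varepsilon n}$ and $\sum_xR_x^*R_x\preceq1$.

Put $H_0=H$ and $H_j=\bigoplus_{z_j}H_{j-1}$. For each suffix
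$s=(z_{j+1},\dots,z_J)$, we will define a $2^{-\varepsilon b/8}$-flat operator
$S_{j,s}$ on $H_j$. It will depend on $A_1,\dots,A_{j-1}$, but not on the other
matrices. Here flatness refers to the index $z_j$. The given detector, with
matrix $A_j$, then provides a measurement $(E^{j,s}_g)$ on $H_j$. Put
\[
X_{g_1,\dots,g_J}=\Big(\bigoplus_sE^{J,s}_{g_J}\Big)^{1/2}\cdots
\Big(\bigoplus_sE^{1,s}_{g_1}\Big)^{1/2}.
\]
Our measurement consists of the operators $X_g^*X_g$, $g\in G^J$.

Fix a pair $\pi=(F,i)$ and write $T=T_{F,i}$. The operator $U_{\theta^i}$ is the
product of the multiplications $U^{(j)}$ by $\ee(O_j^T\theta^i\cdot A_jz_j)$.
Each $U^{(j)}$ commutes with the operators of the earlier steps, because these
are block diagonal in $z_j$. We may therefore apply it just before step $j$.
Define $R_{0,x}=R_x$, and then, by stacking operators,
\[
\overline R_{j,s}=\big(R_{j-1,(z,s)}\big)_{z},\qquad
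R_{j,s}=\Big(\sqrt{w_{F_j,i}(g)}\,\big(1\otimes(E^{j,s}_g)^{1/2}U^{(j)}\big)
\overline R_{j,s}\Big)_{g\in G}.
\]
Thus $R_{j,s}$ maps $\cH$ to $\C^{G^j}\otimes H_j$. If $T_{j,s}$ is the operator
of the given detector for $(F_j,i)$, then
\begin{equation}\label{rec}
R_{j,s}^*R_{j,s}=\overline R_{j,s}^*(1\otimes T_{j,s})\overline R_{j,s},
\qquad R_{J,\emptyset}^*R_{J,\emptyset}=RTR.
\end{equation}
The same recursion, started from the identity instead of $R$, gives
\begin{equation}\label{global}
T\preceq e^{\alpha'\gamma J}.
\end{equation}

\noindent\emph{Step 3: an invariant.}
From now on $F$ is $r$-separated. A \emph{history} $\eta$ of length $j$ labels
each of the first $j$ steps as \emph{high} or \emph{low}, and as \emph{failed} or
not. Let ${\rm hi}(\eta)$ and ${\rm fa}(\eta)$ count the high and the failed
steps. Put
\[
\nu_\eta=2^{-\varepsilon n+\varepsilon bj/4+b\,{\rm hi}(\eta)},\qquad
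\beta=2^{-C'b/2}.
\]
Let $c_\eta$ be $(1+1/J)^j$ times a product with one factor per step. This factor
is $e^{5\gamma}$ for a failed step, $e^{-\gamma}$ for a step that is good, high
and not failed, and $e^{\alpha'\gamma}$ otherwise.

For every $\pi$ and every suffix $s$, we construct operators
$B_{\eta,s}\succeq0$ on $\cH$. They depend on $A_1,\dots,A_j$ only, and satisfy:
\begin{enumerate}[(a)]
\item $\sum_\eta B_{\eta,s}=\sigma_{j,s}$, where $\sigma_{j,s}$ is the sum of
$R_x^*R_x$ over the $x$ with suffix $s$;
\item $\|B_{\eta,s}\|\le\nu_\eta$;
\item $R_{j,s}^*R_{j,s}\preceq\sum_\eta c_\eta B_{\eta,s}$;
\item $\Ex B_{\eta,s}\preceq\beta^{{\rm fa}(\eta)}\sigma_{j,s}$.
\end{enumerate}
For $j=0$ we take $B_{\emptyset,x}=R_x^*R_x$. Suppose that they have been
constructed for $j-1$, and fix $s$. For $\eta$ of length $j-1$ put
\[
V_\eta=\big(B_{\eta,(z,s)}^{1/2}\big)_z,\qquad
L_\eta=\one[V_\eta V_\eta^*>2^{\varepsilon b/4}\nu_\eta].
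\]
Since $L_\eta\preceq V_\eta V_\eta^*/(2^{\varepsilon b/4}\nu_\eta)$, property (b)
shows that $L_\eta$ is $2^{-\varepsilon b/4}$-flat. Put
$V=(\sqrt{c_\eta}V_\eta)_\eta$ and $L=\bigoplus_\eta L_\eta$. Applying (c) and
(F3) for each $z$, we get $\overline R_{j,s}=ZV$, where $Z$ is a contraction that
is block diagonal in $z$. Hence $ZLZ^*$ is $2^{-\varepsilon b/4}$-flat.

These operators depend on $\pi$, but the measurement must not. So, with
$\zeta=2^{-\varepsilon b/16}$ and $u=|G|^{j-1}$, we define
\[
S_{j,s}=\frac u\zeta\sum_\pi\Tr_{\C^u}(Z_\pi L_\pi Z_\pi^*),
\]
where the sum is over the pairs with $r$-separated $F$. Its diagonal blocks have
norm at most
$u^2KM^{mK}2^{-3\varepsilon b/16}\le2^{-\varepsilon b/8}$, as required. By (F2),
$1\otimes S_{j,s}\succeq ZLZ^*/\zeta$ for each $\pi$. It follows that
$Z(1+L/\zeta)Z^*\preceq1+1\otimes S_{j,s}$. Equivalently, the operator
$(1+1\otimes S_{j,s})^{-1/2}Z(1+L/\zeta)^{1/2}$ is a contraction, so
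\begin{equation}\label{transfer}
Z^*\big(1\otimes(1+S_{j,s})^{-1}\big)Z\preceq(1+L/\zeta)^{-1}\preceq1-L+\zeta.
\end{equation}

Suppose that $j$ is good. Let $Y$ be given by (D2) for $T_{j,s}$, and put
$Y'=Z^*(1\otimes Y)Z$. Let $\Pi$ range over the projectors $L_\eta$ and
$1-L_\eta$, each acting on its own summand $\eta$. There are at most $4^J$ of
them. Put
\[
Y''=\sum_\Pi\Pi Y'\Pi,\qquad Q=\one[Y''>4^{-J}\zeta].
\]
The projector $Q$ commutes with every $\Pi$. By (F1), $Y'\preceq4^JY''$, and then
$Y'\preceq2Q+2\zeta$. Since $Z$ and the $\Pi$ do not depend on $A_j$,
\begin{equation}\label{fail}
\Ex_{A_j}Q\preceq4^J\zeta^{-1}2^{-C'b}\le\beta.
\end{equation}
By (D2), (\ref{rec}) and (\ref{transfer}),
\begin{equation}\label{step}
R_{j,s}^*R_{j,s}\preceq
V^*\big(e^{-\gamma}+(e^{\alpha'\gamma}-e^{-\gamma})(1-L+2Q+3\zeta)\big)V.
\end{equation}
If $j$ is not good, we put $Q=0$. In that case (D1) gives
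$R_{j,s}^*R_{j,s}\preceq e^{\alpha'\gamma}V^*V$.

The four extensions of $\eta$ receive the operators
$V_\eta^*\Pi Q'V_\eta$. Here $\Pi$ is $L_\eta$ for a high step and $1-L_\eta$
for a low one. The projector $Q'$ is the restriction to the summand $\eta$ of $Q$
for a failed step, and of $1-Q$ otherwise.

Property (a) is immediate, and (d) follows from (\ref{fail}). Property (b)
follows from the definition of $L_\eta$ for a low step, and from
$\|V_\eta\|^2\le2^b\nu_\eta$ for a high one. Finally, (c) follows from
(\ref{step}), because $3\zeta e^{\gamma}\le e^{-\gamma}/J$ for large $J$, and
$3e^{\alpha'\gamma}-2e^{-\gamma}\le e^{5\gamma}$ by convexity.

\smallskip\noindent\emph{Step 4: summing over the histories.}
By (\ref{rec}) and (c), $RTR\preceq\sum_\eta c_\eta B_{\eta,\emptyset}$. There
are $4^J$ histories, and $4^Jc_\eta\le4^Je^{1+5\gamma J}=2^{o(n)}$. We
distinguish three cases.
\begin{itemize}
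\item If ${\rm hi}(\eta)\le\varepsilon J/2$, then
$\nu_\eta\le2^{-\varepsilon n/4}$. These histories contribute at most
$e^{-\gamma J}$ in total.
\item The histories with ${\rm fa}(\eta)\ge\varepsilon J/100$ contribute an
operator $Y_1\succeq0$. By (d), $\Ex Y_1\preceq2^{-2Cn+o(n)}$.
\item Any other history has at least $0.48\varepsilon J$ steps with factor
$e^{-\gamma}$, and at most $\varepsilon J/100$ with factor $e^{5\gamma}$. Hence
$c_\eta\le e^{1-0.4\varepsilon\gamma J}$. By (a), these histories contribute at
most this number in total.
\end{itemize}
Thus $RTR\preceq a+Y_1$, where $a=4e^{-0.4\varepsilon\gamma J}$. Put
$Q_1=\one[Y_1>a]$ and $Y=RQ_1R$. Then $0\preceq Y\preceq1$ and
$\Ex Y\preceq2^{-Cn}$. We have
\[
1=(1+S)^{-1}+R(1-Q_1)R+Y,
\]
a sum of three positive semidefinite contractions. By (F1) and (\ref{global}),
\[
T\preceq6a+3e^{\alpha'\gamma J}\big((1+S)^{-1}+Y\big).
\]
Put $\gamma_1=\varepsilon\gamma J/4$, so that
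$\alpha\gamma_1=25\alpha'\gamma J$. For large $J$ we have $6a\le e^{-\gamma_1}$
and $3e^{\alpha'\gamma J}\le e^{\alpha\gamma_1}-e^{-\gamma_1}$. This gives (D2),
and (\ref{global}) gives (D1).\qed
\end{proof}

\subsection{Short lists of frequencies}

\begin{proposition}\label{lists}
Fix $\varepsilon\in(0,1)$, $C\ge4$ and an integer $d\ge1$. There are an integer
$K$ and an even integer $h$ such that the following holds for large $J$, with
\[
n=J^{d+2},\qquad m=h\lfloor J/\ln^2J\rfloor^d.
\]
There are an integer $M$ with $8m^6\le M\le J^{O(1)}$, a number $\gamma$ with
$m\ln J=o(\gamma)$, and a random matrix $A\in\Z^{m\times n}$ with
$\|Ax\|_\infty\le M/8$ on $\{0,1\}^n$, that have the following property.

Let $k\le2^n$, and let $R=(R_x)_x:\C^k\to\bigoplus_x\C^k$ satisfy $\|R\|\le1$ and
$\|R_x\|^2\le2^{-2\varepsilon n}$. With probability at least $1-2^{-(C-3)n}$,
there are a measurement $(E_g)$ and sets $\Gamma_g\subseteq\Theta_m$, each
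covered by $K$ cubes of radius $r_0=m^{-2K-4}/8$, such that
\begin{equation}\label{miss}
\sum_{g:\ \theta\notin\Gamma_g}R^*U_\theta^*E_gU_\theta R\preceq e^{-\gamma/2}
\qquad\forall\theta\in\Theta_m.
\end{equation}
\end{proposition}

\begin{proof}
Put $(\varepsilon_d,C_d,\alpha_d)=(\varepsilon,C,1)$ and
\[
(\varepsilon_{i-1},C_{i-1},\alpha_{i-1})=
(\varepsilon_i/8,\ 400C_i/\varepsilon_i,\ \alpha_i\varepsilon_i/100).
\]
Take $K$ from Lemma~\ref{base} for $(\varepsilon_0,C_0,\alpha_0)$, and an even
$h\ge400K^2/\varepsilon_0$. Put $m_i=h\lfloor J/\ln^2J\rfloor^i$, and let $M$ be
a fixed power of $J$.

Starting from Lemma~\ref{base}, we apply Lemma~\ref{compose} $d$ times. At level
$i$ we get a $(J^{i+2},m_i)$-detector with quality
$(\varepsilon_i,C_i,\alpha_i)$, whose gain and $\ln|G|$ are constant multiples of
$J^i$. The hypotheses needed to reach level $i$ hold, because $b=J^{i+1}$ and
$m_i\ln M=O(m_{i-1}J/\ln J)=o(J^i)$. We use the resolution $r_0$ at the last
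level and $1/8$ before. The entries of $A$ are bounded by a power of $J$ that
does not depend on $M$, so we can choose $M$ large enough. Let $\gamma$ be the
final gain. Then $m\ln J=o(\gamma)$ and $\gamma=o(n)$.

Apply the detector to $S=2^{\varepsilon n}RR^*$. This operator is
$2^{-\varepsilon n}$-flat, and $R^*(1+S)^{-1}R\preceq2^{-\varepsilon n}$. There
are at most $KM^{mK}=e^{o(\gamma)}$ pairs $(F,i)$ with $r_0$-separated $F$. For
each of them, $\Ex\Tr(R^*YR)\le2^{n-Cn}$. By Markov's inequality, with the
announced probability they all satisfy $R^*YR\preceq2^{-n}$, and then
$R^*T_{F,i}R\preceq2e^{-\gamma}$.

Let $\Gamma_g$ be the set of $\theta\in\Theta_m$ such that $w_{F,i}(g)<1$ for all
these pairs with $\theta^i=\theta$. By (\ref{product}), $\Gamma_g$ contains no
$r_0$-separated $K$-tuple. So the cubes of radius $r_0$ around a maximal
separated subset give the required cover. If $\theta\notin\Gamma_g$, some pair
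with $\theta^i=\theta$ has $w_{F,i}(g)\ge1$. Hence the left side of (\ref{miss})
is at most $\sum_{F,i}R^*T_{F,i}R\preceq e^{-\gamma/2}$.\qed
\end{proof}

\section{Phase 3: Proof of the lower bound}\label{phase3}

\begin{proof}[of Theorem~\ref{lower}]
Choose $d$ with $d/(d+2)>1-\delta$, and let $J$ be the largest integer with
$J^{d+2}\le n$. Our instances depend only on $J^{d+2}=n-o(n)$ variables. We fix
the others to $0$ in all blocks, and we add the constant block $1$ to the
dictionary. After renaming $\varepsilon/4$ as $\varepsilon$, we may assume that
$n=J^{d+2}$, that the dictionary has at most $2^{(C+1)n}$ blocks, and that we
must exclude certificates of size at most $2^{(1-3\varepsilon)n}$. We discard the
blocks that are larger than this.

Apply Proposition~\ref{lists} with $\varepsilon$, $C+5$ and $d$, and then
Lemmas~\ref{lattice} and~\ref{density} with the resulting $K$ and $m$. Note that
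$m=n^{d/(d+2)-o(1)}$.

\smallskip\noindent\emph{Preparing the blocks.}
Let $\rho$ be a block. By restricting it to the range of $\sum_x\rho(x)$ and
changing the basis, we may assume that $\sum_x\rho(x)$ is the identity, of order
$k_\rho$. The set
$X_\rho=\{x:\|\rho(x)\|>2^{-2\varepsilon n}\}$ then has at most
$k_\rho2^{2\varepsilon n}$ points. Put $R^\rho_x=\rho(x)^{1/2}$ for
$x\notin X_\rho$, and $R^\rho_x=0$ otherwise. By a union bound, we can fix $A$
such that the conclusion of Proposition~\ref{lists} holds for every $R^\rho$. The
measurement and the lists depend on $\rho$.

\smallskip\noindent\emph{The instances.}
For each integer point $u\in(-M/2,M/2]^m$, put
\[
f_u(x)=q(u+Ax)=\|LAx-(t_0-Lu)\|^2.
\]
These instances have $m\le n$ rows, polynomially bounded integer data, and
optimal value at least $m^2/100$. For large $n$ we have
$\lambda_0=22\ell m\le m^2/(100n^{1-\delta})$. With the constant block, a
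certificate of a larger bound gives a certificate of $\lambda_0$. So suppose, for
a contradiction, that every $f_u$ has a certificate of $\lambda_0$ of size at
most $2^{(1-3\varepsilon)n}+1$, with matrices $Q_{u,\rho}$.

Let $q_1=n^{O(1)}$ be the maximum of $q$ on $[-M,M]^m$. Summing a certificate
over $x$ gives $\sum_\rho\Tr Q_{u,\rho}\le2^nq_1$. Let $X$ be the union of the
$X_\rho$ over all the blocks used in these $M^m=2^{o(n)}$ certificates. Then
$|X|\le2^{(1-\varepsilon/2)n}$.

Write each $Q_{u,\rho}$ as a sum of matrices $\xi\xi^*$. For each resulting
triple $\iota=(u,\rho,\xi)$, define a function of $y\in\Z^m$ by
\begin{equation}\label{phi}
\varphi_\iota(y)=M^{-m}\sum_{\theta\in\Theta_m}\ee(\theta\cdot(u-y))\,U_\theta R^\rho\xi.
\end{equation}
Its component $x$ is $R^\rho_x\xi$ if $u+Ax\equiv y\pmod M$, and is $0$
otherwise. Put $p(y)=2^{-n}\sum_\iota\|\varphi_\iota(y)\|^2$. We estimate
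$\sum_yD(y)p(y)$ in two ways.

\smallskip\noindent\emph{From above.}
Given $x$ and $y$, exactly one $u$ satisfies $u+Ax\equiv y$. The contribution of
$x$ to $2^np(y)$ lies between $0$ and $f_u(x)-\lambda_0$, and it equals the
latter value if $x\notin X$. If $\|y\|_\infty\le M/8$, then $u+Ax=y$. Therefore
$0\le p\le q_1$ everywhere, and
\[
|p(y)-(q(y)-\lambda_0)|\le q_12^{-\varepsilon n/2}\qquad
\mbox{if }\|y\|_\infty\le M/8.
\]
By Lemma~\ref{density}(i), $\sum_y|D(y)|\le e^{O(m\ln m)}$, which is both
$2^{o(n)}$ and $e^{o(\gamma)}$. Since $M/8\ge m^6$, the same estimate bounds the
sum of $|D(y)|(q(y)+q_1)$ over $\|y\|_\infty>M/8$ by
$e^{O(m\ln m)-\pi m^2}$. With Lemma~\ref{density}(ii), we get
\begin{equation}\label{above}
\sum_yD(y)p(y)\le-1+o(1).
\end{equation}

\noindent\emph{From below.}
Let $(E_g)$ be the measurement of the block of $\iota$, so that
$\|\varphi_\iota(y)\|^2=\sum_g\|E_g^{1/2}\varphi_\iota(y)\|^2$. Write
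$E_g^{1/2}\varphi_\iota=\varphi^{\rm in}_{\iota,g}+\varphi^{\rm out}_{\iota,g}$,
where the first part keeps the terms of (\ref{phi}) with $\theta\in\Gamma_g$. By
the Cauchy--Schwarz inequality and (\ref{miss}), for every $y$,
\[
\sum_g\|\varphi^{\rm out}_{\iota,g}(y)\|^2\le
M^{-m}\sum_\theta\sum_{g:\ \theta\notin\Gamma_g}\|E_g^{1/2}U_\theta R^\rho\xi\|^2
\le e^{-\gamma/2}\|\xi\|^2.
\]
Hence $2^{-n}\sum_{\iota,g}\|\varphi^{\rm out}_{\iota,g}(y)\|^2\le
M^mq_1e^{-\gamma/2}\le e^{-\gamma/3}$. Put
\[
p^{\rm in}(y)=2^{-n}\sum_{\iota,g}\|\varphi^{\rm in}_{\iota,g}(y)\|^2.
\]
By the triangle inequality, $\sqrt{p^{\rm in}}$ and $\sqrt p$ differ by at most
$e^{-\gamma/6}$. So $|p^{\rm in}-p|\le e^{-\gamma/7}$ and $p^{\rm in}\le2q_1$
everywhere.

The frequencies of $\varphi^{\rm in}_{\iota,g}$ lie in $-\Gamma_g$, so
Lemma~\ref{density}(iii) applies to each of these functions. Summing over $\iota$
and $g$, and using $q_1=m^{O(1)}$, we obtain
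\[
\sum_yD(y)p(y)\ge-2q_1\sum_y\mu(y)-e^{-\gamma/7}\sum_y|D(y)|=-o(1).
\]
This contradicts (\ref{above}).\qed
\end{proof}

\section{Conclusion}\label{concl}

We have studied the worst-case quality of semidefinite bounds for 0-1 least
squares. With a quadratization of $O(n2^{n/2})$ variables, the root bound of
\pqcr{} is within a factor $O(n)$ of the optimal value. No fixed relaxation of
size $2^{(1-\varepsilon)n}$ guarantees a factor $n^{1-\delta}$, and branching on
the initial variables does not help when the sizes of all leaves are counted. For
this problem, for quadratizations fixed in advance and for the worst-case factor,
this answers the question of~\cite{ELL} up to $n^{o(1)}$ at all sizes $2^{cn}$
with $1/2<c<1$.

The lower bound is asymptotic, and its constants are very large. We do not know
whether the factor $n^{o(1)}$ can be removed. It would also be interesting to
know how much is gained when the quadratization may depend freely on the
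coefficients, or when branching on the additional variables is allowed.

\end{document}
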